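# The Price of Convexity in Regression with Interval Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the limits of convex losses for *regression with interval targets* (RIT). Cheng et al. (2023) introduced a distribution of intervals and showed that a convex loss is consistent under it when the optimal risk is zero. We keep their interval distribution and drop the zero-risk assumption. We measure the worst-case excess risk for the error $|f(x)-y|^p$, $1\le p<2$, with $n$ examples, bounded labels, and convex classes of bounded linear models of dimension $d\ge 80$.

First, we prove that minimizing any convex loss of a scalar prediction, with any coordinatewise convex penalty and worst-case tie-breaking, has rate at best $(d/n)^{1/4}$ for $p=1$ and $(d/n)^{p/(4-p)}$ for $1<p<2$. This holds even if the loss is designed knowing $n$ and the data distribution. Second, we give a convex loss that attains these rates. Third, we show that a non-convex loss is polynomially faster for every such $p$. For the absolute error, convexity thus raises the sample complexity from $\widetilde O(d/\varepsilon^2)$ to $\Theta(d/\varepsilon^4)$.

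## 1. Introduction

Exact real-valued labels are often expensive, while a range containing the label is easy to obtain. An annotator who cannot tell a person's age from a photograph may still be sure that it lies between 30 and 55. *Regression with interval targets* (RIT) asks for an accurate point predictor trained on such ranges alone.

Cheng et al. (2023) proposed a generation process for RIT and a convex *limiting* loss, the distance from the prediction to the interval. They bounded its excess *surrogate* risk by $O(\sqrt{d\log n/n})$. They also showed that it recovers the optimal model if that model has zero risk. The zero-risk assumption is strong, since two people who look alike need not have the same age. It is natural to ask whether a better convex loss would give the same rate for the true error without this assumption.

For the mean absolute error the answer is no, and we determine the best possible rate. Our contributions are as follows:

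- We prove a finite-sample lower bound for all convex losses of a scalar prediction with coordinatewise convex penalties. It holds for each error $|f(x)-y|^p$ with $1\le p<2$ and each interval mechanism that coarsens at random. For given $n$ and $d$, one distribution with at most five label values is hard for all these losses.
- We show that the bound is tight for bounded linear models under the generation process of Cheng et al. An optimal convex loss regresses on the middle of each interval and gives large weights to short intervals.
- We show that the slowdown is caused by convexity. A rounded version of the limiting loss is polynomially faster, and no learner improves its exponent.

**Table 1.** Exponent $a$ of the worst-case excess risk $(d/n)^a$ in the setting of Section 3, under the generation process of Cheng et al. The middle row ignores logarithmic factors. The last row is our main result.

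| | $p=1$ | $1<p<3/2$ | $3/2\le p<2$ | $p=2$ |
|---|---|---|---|---|
| Exact labels (standard) | $1/2$ | $1$ | $1$ | $1$ |
| Intervals, best learner | $1/2$ | $2/(5-2p)$ | $1$ | $1$ |
| Intervals, best convex method | $1/4$ | $p/(4-p)$ | $p/(4-p)$ | $1$ |

## 2. Related Work

**Learning from interval targets.** Besides the limiting loss, Cheng et al. (2023) studied regression on an endpoint or the midpoint, and the average of the two endpoint losses. Pukdee et al. (2025) studied projection and worst-case losses for general intervals and Lipschitz classes. Their agnostic bound contains terms that need not vanish as $n$ grows. All these pointwise losses are convex when the underlying regression loss is convex, so our lower bound covers them. Neither paper gives a lower bound over all convex losses.

**Limitations of convex losses.** Convex losses can fail at the population level under label noise (Long & Servedio, 2010) or contamination (Chen et al., 2020). Consistency can also force a convex surrogate to have many outputs (Finocchiaro et al., 2021). Population arguments cannot give our result, because for $1<p<2$ an exactly unbiased convex loss exists (Section 5.1). Closest in form is the result of Zhang et al. (2017), who showed that least squares with coordinate-separable penalties has a slow rate in sparse regression. In their result the loss is fixed, whereas in ours it is arbitrary.

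**Coarse data and uniform deconvolution.** Coarsening at random is due to Heitjan & Rubin (1991). The process of Cheng et al. is also an instance of uniform deconvolution with observed random widths (Groeneboom & Jongbloed, 2025). Our non-convex benchmark combines the classical telescoping inversion of uniform noise (see Groeneboom & Jongbloed, 2003) with the idea of unbiased losses (Natarajan et al., 2013).

## 3. Regression with Interval Targets

**Notations.** Let $(x,y)\sim P$ with $y\in[0,1]$. The learner sees $n$ independent copies of $(x,S)$, where $S=[\underline y,\overline y]$ contains $y$ and has length $|S|$. For $p\in[1,2]$ and a class $\mathcal F$, let
$$R(f)=\mathbb E|f(x)-y|^p,\qquad f^\star\in\arg\min_{f\in\mathcal F}R(f),\qquad \mathcal E(f)=R(f)-R(f^\star).$$
We use the exponents
$$(\kappa,\alpha_p,\beta_p)=\begin{cases}\left(1,\ \frac14,\ \frac12\right),&p=1,\\[2pt] \left(2,\ \frac p{4-p},\ \min\{1,\frac2{5-2p}\}\right),&1<p\le2.\end{cases}$$
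Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$.

**Model classes.** A *linear class of dimension $d$* is a nonempty closed convex set of $[0,1]$-valued functions inside a $d$-dimensional vector space of measurable functions. Our upper bounds hold for every such class. Our lower bounds use
$$\mathcal F_d=\{x\mapsto\langle w,x\rangle: w\in[0,1]^d\},\qquad x\in\{0,e_1,\dots,e_d\}.$$

### 3.1. Data Generation Process

Given $(x,y)$, the interval has a law $Q_y$ depending only on $y$. We say that the mechanism *coarsens at random* if there is a measure $\nu$ on intervals such that
$$Q_y(\mathrm dS)=\mathbb I[y\in S]\,\nu(\mathrm dS)\qquad\text{for all }y\in[0,1].\tag{1}$$
We measure the supply of short intervals by
$$\omega(h)=Q_{1/2}\big(S\subset(\tfrac12-h,\tfrac12+h)\big).$$

In the *uniform process* of Cheng et al., $\nu$ has density $2/q^2$ on the endpoint pairs with $|S|\le q$. Hence $\omega(h)\le2h^2/q^2$. A change of variables gives another description of this process. The length $|S|$ is independent of $(x,y)$ and has density $2w/q^2$ on $[0,q]$. Given the length and $(x,y)$, the midpoint $y_{\rm mid}$ is uniform on $[y-|S|/2,\,y+|S|/2]$. We write $\bar q=\max\{q,1\}$.

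### 3.2. Convex Methods

A *convex method* on $\mathcal F_d$ minimizes
$$\sum_{i=1}^n\psi(\langle w,x_i\rangle,S_i)+\sum_{j=1}^d\rho(w_j),\tag{2}$$
where $\psi(\cdot,S)$ and $\rho$ are continuous convex functions on $[0,1]$, and $\psi$ is measurable in $S$. We impose no smoothness, symmetry or moment condition. The pair $(\psi,\rho)$ is fixed before the sample is drawn, but it may depend on $n$, $d$, the mechanism and $P$. One example is the limiting loss
$$\psi_{\rm LM}(t,S)=(\underline y-t)_++(t-\overline y)_+,$$
with or without a ridge or lasso penalty.

We judge a method by its worst minimizer. Some such convention is needed, since every model minimizes the zero loss. The convention plays no role when the minimizer is unique, as it is with a ridge penalty.

## 4. The Lower Bound for Convex Methods

We first state the bound for a general mechanism.

**Theorem 4.1.** *Let $1\le p<2$ and suppose that the mechanism coarsens at random. For all $n\ge1$, $d\ge80$, $h\in(0,1/8]$ and $\tau\in(0,1]$, there is a distribution $P$ with at most five label values and $R(f^\star)\le\tau$ that has the following property. For every convex method on $\mathcal F_d$, with probability at least $\max\{c,\,1-3e^{-cd}\}$, some minimizer $\widehat f$ of (2) satisfies*
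$$\mathcal E(\widehat f)\ge c\tau\min\left\{h^p,\ \left(\frac{h^{p-1}}{\sqrt{1+\tau n\,\omega(h)/d}}\right)^{\kappa}\right\}.$$

For $p=1$, Theorem 4.1 says that a small excess risk $\varepsilon$ requires $n\,\omega(C\varepsilon)\gtrsim d/\varepsilon^2$. In other words, a convex method needs as many intervals of length $O(\varepsilon)$ as a supervised method needs exact labels. Longer intervals cannot replace them, however many there are. Optimizing over $h$ gives the following corollary.

**Corollary 4.2.** *Under the uniform process, the conclusion of Theorem 4.1 holds with*
$$\mathcal E(\widehat f)\ge c\tau\min\left\{1,\ \left(\frac{q^2d}{\tau n}\right)^{\alpha_p}\right\}.$$

Thus the exponent $\alpha_p$ appears as soon as $R(f^\star)=0$ is relaxed to $R(f^\star)\le\tau$, for any fixed $\tau>0$.

**Further discussion.** The distribution does not depend on the method. By a union bound, any $K$ convex methods fixed in advance all obey the lower bound with probability at least $1-3Ke^{-cd}$. In high dimension, even an oracle choice among $e^{cd/2}$ losses and penalties therefore does not help.

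The proof rests on a simple property of intervals. One that contains $1/2$ either contains one of $1/2\pm h$ or is short. For $p<2$, the slope of $|t-y|^p$ changes fastest near $t=y$. A convex loss has nonnegative slope increments, so it can reproduce this concentration only by putting large weights on short intervals. These weights then produce noise at inputs where the risk is nearly flat. Appendix A makes this precise without moment assumptions.

## 5. The Proposed Methods

Throughout this section, intervals follow the uniform process and $p\in[1,2]$.

### 5.1. The Weighted Middlemost Method

Let $k=\lceil2/q\rceil$ and $r=k|S|/2$. For $h\in(0,1]$, define
$$\psi_h(t,S)=\frac{p(p-1)}2(t-y_{\rm mid})^2+\frac{W_h(r)}k\sum_{i=1}^k\Big|t-y_{\rm mid}-\big(i-\tfrac{k+1}2\big)|S|\Big|,$$
where
$$W_h(r)=\frac{p(2-p)k^2q^2}{8}\times\begin{cases}2h^{p-3},&r\le h,\\(p-1)r^{p-3},&h<r\le1,\\0,&r>1.\end{cases}$$
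This loss is convex. For $p=2$ it is the squared error to the midpoint. For $p=1$ it discards every interval longer than $2h/k$.

**Lemma 5.1.** *Up to an additive constant, $\mathbb E[\psi_h(t,S)\mid x,y]=\ell_h(t-y)$, where $\ell_h(z)-\frac{p(p-1)}2z^2$ is convex and $\big|\ell_h(z)-|z|^p\big|\le2h^p$ on $[-1,1]$. Moreover, $\psi_h(\cdot,S)$ is $L$-Lipschitz on $[0,1]$, where $L$ depends only on $|S|$ and $\mathbb EL^2\le C\bar q^2h^{2p-4}$.*

Balancing the two estimates yields an error bound.

**Theorem 5.2.** *Let $\mathcal F$ be a linear class of dimension $d$, let $n\ge\bar q^2d$, and put $h=(\bar q^2d/n)^{\alpha_p/p}$. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every empirical minimizer of $\psi_h$ over $\mathcal F$ satisfies*
$$\mathcal E(\widehat f)\le C\delta^{-\kappa}\left(\frac{\bar q^2d}n\right)^{\alpha_p}.$$

At fixed confidence, Theorem 5.2 matches Corollary 4.2 with $\tau=1$ in both $n$ and $d$, with no logarithmic gap. It also matches in $q$ when $q\ge1$.

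For $1<p<2$, the calculation in Lemma 5.1 remains valid at $h=0$ and gives $\ell_0(z)=|z|^p$. So a convex loss that is unbiased up to a constant exists, and the lower bound holds nonetheless.

### 5.2. The Rounded Limiting Method

To separate the cost of convexity from the cost of weak supervision, consider
$$\psi_{\rm RL}(t,S)=p|S|\sum_{i\ge0}\big(\psi_{\rm LM}(t,S)-i|S|\big)_+^{p-1},$$
where $u_+^0=\mathbb I[u>0]$. For $p=1$ this is the limiting loss rounded up to a multiple of $|S|$.

**Lemma 5.3.** *For $t,y\in[0,1]$, we have $0\le\psi_{\rm RL}(t,S)\le2q+1$ and $\mathbb E[\psi_{\rm RL}(t,S)\mid y]=|t-y|^p$. If $p>1$, $t'\in[0,1]$ and $\Delta=|t-t'|>0$, then*
$$\mathbb E\big[(\psi_{\rm RL}(t,S)-\psi_{\rm RL}(t',S))^2\mid y\big]\le C\bar q\,\Delta^{2b}\log(e/\Delta),\qquad b=\min\{1,p-\tfrac12\}.$$

**Theorem 5.4.** *Let $n\ge2d$. The following hold with constants depending only on $p$ and $q$.*

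*(a) For every linear class $\mathcal F$ of dimension $d$ and every $P$, with probability at least $1-1/n$, every empirical minimizer of $\psi_{\rm RL}$ over $\mathcal F$ has $\mathcal E(\widehat f)\le C(d\log^2n/n)^{\beta_p}$.*

*(b) For every learner on $\mathcal F_d$, some $P$ gives $\mathbb E\,\mathcal E(\widehat f)\ge c\,(d/(n\log n))^{\beta_p}$.*

We have $\beta_p>\alpha_p$ for all $p\in[1,2)$. For $1<p<3/2$ this amounts to $2p^2-7p+8>0$, and the other cases are immediate. Convexity therefore costs a power of $n$ for every $p\in[1,2)$, and it costs nothing in the exponent at $p=2$.

## 6. Conclusion

We determined the best worst-case rate of convex methods for RIT with bounded linear models and no zero-risk assumption. For the absolute error under the uniform process, this rate is $(d/n)^{1/4}$, although the data allow $(d/n)^{1/2}$ up to logarithms. The lower bound concerns objectives of the form (2) and is not a computational hardness result. It does not cover losses with several outputs, non-separable penalties, or procedures that redesign the loss after seeing the data. Understanding what these can gain is left for future work.

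## References

Barbour, A. D. and Hall, P. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95:473–480, 1984.

Chen, S., Koehler, F., Moitra, A., and Yau, M. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. arXiv:2010.04157, 2020.

Cheng, X., Cao, Y., Li, X., An, B., and Feng, L. Weakly supervised regression with interval targets. In *ICML*, 2023.

Esseen, C.-G. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5:210–216, 1966.

Finocchiaro, J., Frongillo, R., and Waggoner, B. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

Groeneboom, P. and Jongbloed, G. Density estimation in the uniform deconvolution model. *Statistica Neerlandica*, 57:136–157, 2003.

Groeneboom, P. and Jongbloed, G. Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555, 2025.

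Heitjan, D. F. and Rubin, D. B. Ignorability and coarse data. *Annals of Statistics*, 19:2244–2253, 1991.

Long, P. M. and Servedio, R. A. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

Natarajan, N., Dhillon, I. S., Ravikumar, P., and Tewari, A. Learning with noisy labels. In *NeurIPS*, 2013.

Pukdee, R., Ke, Z., and Gupta, C. Learning from interval targets. In *NeurIPS*, 2025.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11:752–799, 2017.

## A. Proofs about the Lower Bound

We construct 80 one-dimensional problems, show that every convex method fails on one of them, and then place them on different coordinates. We write $Q_y\varphi=\int\varphi\,\mathrm dQ_y$.

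### A.1. The Construction

Fix $p\in[1,2)$, $h\in(0,1/8]$ and $m>0$. Put $\eta=10^{-5}$ and $\omega=\omega(h)$. Choose $\theta\in(0,1/2]$, depending only on $p$, such that
$$A=(1/\theta+1)^{p-1}\quad\text{and}\quad B=(1/\theta-1)^{p-1}\quad\text{satisfy}\quad A-B\le\tfrac12 .$$
This is possible because $p<2$.

The five labels are $0$, $y_-=\frac12-h$, $y_0=\frac12$, $y_+=\frac12+h$ and $1$. We use four thresholds $t$, each with a radius $s_t$ and an imbalance $\gamma_t$:

- The *inner* thresholds $t_\pm=\frac12\pm\theta h$ have $s_t=\theta h$ and $\gamma_t=\gamma_{\rm in}=1/(128A)$.
- The *outer* thresholds $\frac14,\frac34$ have $s_t=\frac18$ and $\gamma_t=\gamma_{\rm out}=c_0h^{p-1}/\sqrt{1+m\omega}$.

The constant $c_0\in(0,1/2]$ is chosen below. Every label $y$ is at distance at least $s_t$ from $t$, so
$$\lambda_t(y)=(s_t/|t-y|)^{p-1}\in[s_t^{p-1},1].$$

A *triple* consists of a threshold $t$ and labels $y<t<y'$. There are 12 inner and 8 outer triples. Each triple has four *tests*, indexed by
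$$(a,a')\in\{(\gamma_t,0),\ (0,\gamma_t),\ (1+\gamma_t,1),\ (1,1+\gamma_t)\}.$$
The label measure $\mu$ of a test has mass $a\lambda_t(y)$ at $y$ and mass $a'\lambda_t(y')$ at $y'$. Its total mass is at most 3. Its risk $R_\mu(u)=\int|u-z|^p\mu(\mathrm dz)$ satisfies
$$R_\mu'(t)=p\,s_t^{p-1}(a-a')=\pm p\,s_t^{p-1}\gamma_t.$$

To run a test, draw a Poisson process of intervals with intensity $m\int Q_z\,\mu(\mathrm dz)$ and form $J(u)=\rho(u)+\sum_S\psi(u,S)$. Let $V_t(S)$ and $b_t$ be the right derivatives of $\psi(\cdot,S)$ and $\rho$ at $t$. They are finite because $0<t<1$. The right derivative of $J$ at $t$ is
$$Z=b_t+\sum_SV_t(S).$$
The test *fails* if $(a-a')Z\le0$.

**Lemma A.1.** *If a test fails, then $J$ has a minimizer $u\in[0,1]$ with $R_\mu(u)-\min R_\mu\ge\gamma_t^\kappa s_t^p/12$.*

*Proof.* Suppose $a>a'$; the other case is symmetric. Since $Z\le0$, the function $J$ has a minimizer $u\ge t$. Since $R'_\mu(t)>0$, we have $R_\mu(u)\ge R_\mu(t)$.

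If $p=1$, then $R_\mu$ is affine on $[t-s_t,t]$, so $R_\mu(t)-\min R_\mu\ge\gamma_ts_t$. If $p>1$, then $R_\mu''\le6p\,s_t^{p-2}$ within distance $s_t/2$ of $t$. Moving left from $t$ by $\gamma_ts_t/6$ therefore lowers $R_\mu$ by at least $p\gamma_t^2s_t^p(\frac16-\frac1{12})$. ∎

### A.2. Every Convex Method Fails a Test

**Lemma A.2.** *There is a choice of $c_0$, depending only on $p$, such that for every $(\psi,\rho)$ one of the 80 tests fails with probability greater than $\eta$.*

*Proof.* Suppose that every test fails with probability at most $\eta$.

**Step 1: normalization.** Let $\Lambda=m\sum_yQ_y$, where the sum is over the five labels. Every test has intensity at most $2\Lambda$. Let $M=\max\{|V_{1/4}|,|V_{3/4}|\}$. By convexity, $V_t$ is nondecreasing in $t$, so $|V_t|\le M$ at all four thresholds.

If $\Lambda(M>0)\le1/4$, then in every test $Z=b_t$ with probability at least $1/2$. Of two tests at the same threshold with opposite signs of $a-a'$, one would then fail with probability at least $1/2$. Hence $\Lambda(M>0)>1/4$.

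Multiplying $\psi$ and $\rho$ by a common positive number does not affect failure. By continuity in this number, we may assume
$$\int\min\{M^2,1\}\,\mathrm d\Lambda=\tfrac14.\tag{3}$$
Set $\widetilde V_t=V_t\,\mathbb I[M\le1]$, which is still nondecreasing in $t$. For a Poisson process with intensity $\Lambda'\le\sigma\Lambda$ and for $0<z\le1$,
$$\Pr\Big[\Big|\sum_SV_t(S)-\int\widetilde V_t\,\mathrm d\Lambda'\Big|>z\Big]\le\sigma\Lambda(M>1)+\frac\sigma{z^2}\int_{M\le1}M^2\,\mathrm d\Lambda\le\frac\sigma{4z^2}.\tag{4}$$
The first term bounds the probability of seeing an interval with $M>1$. The second comes from Chebyshev's inequality for the truncated sum.

**Step 2: the tests constrain the mean slopes.** Define
$$v_t(y)=m\,Q_y\widetilde V_t,\qquad g_t(y)=\operatorname{sign}(t-y)\,\lambda_t(y)\,v_t(y).$$
Fix a triple and write $g=g_t(y)$, $g'=g_t(y')$ and $\gamma=\gamma_t$. By (4), $Z$ is within 1 of $b_t+ag-a'g'$ with probability at least $1/2$. This event intersects the event that the test does not fail. The four tests thus give
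$$b_t+\gamma g\ge-1,\qquad b_t-\gamma g'\le1,$$
$$b_t+(1+\gamma)g-g'\ge-1,\qquad b_t+g-(1+\gamma)g'\le1.$$
Subtracting the fourth inequality from the first, and the second from the third, removes $b_t$ and yields
$$|g-g'|\le\gamma(g+g')+2.$$
Since $\gamma\le1/2$, this implies
$$|g-g'|\le4\gamma|g|+4,\qquad g'\le3\max\{g,0\}+4,\qquad g\ge-1/\gamma.\tag{5}$$
For the last bound, use $g+g'\ge-2/\gamma$ and $2g\ge(1-\gamma)(g+g')-2$. The bounds (5) also hold with $g$ and $g'$ exchanged.

**Step 3: short intervals bound the mean slopes.** Put $G_\pm=g_{t_\pm}(y_0)$ and $G=|G_+|+|G_-|$. At an inner threshold, every label is joined to $y_0$ by a chain of at most two triples. Hence (5) gives, for all five labels $y$,
$$|g_{t_\pm}(y)-G_\pm|\le16(\gamma_{\rm in}|G_\pm|+1).\tag{6}$$

Let $D=\widetilde V_{t_+}-\widetilde V_{t_-}$, so that $0\le D\le2\min\{M,1\}$. An interval containing $y_0$ contains $y_-$, contains $y_+$, or lies inside $(y_-,y_+)$. By (1),
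$$mQ_{y_0}D\le mQ_{y_-}D+mQ_{y_+}D+\sqrt{m\omega},\tag{7}$$
where the last term follows from Cauchy–Schwarz and (3).

The left side of (7) equals $G_++G_-$. By (5), it is at least $G-4/\gamma_{\rm in}=G-512A$. By (6), the first two terms on the right satisfy
$$\begin{aligned}mQ_{y_-}D+mQ_{y_+}D&=A\big(g_{t_+}(y_-)+g_{t_-}(y_+)\big)-B\big(g_{t_-}(y_-)+g_{t_+}(y_+)\big)\\&\le(A-B)G+16(A+B)(\gamma_{\rm in}G+2)\\&\le\tfrac34G+64A.\end{aligned}$$
Therefore $G\le4\sqrt{m\omega}+2304A$. Using (6) and $\lambda_{t_\pm}\ge(\theta h)^{p-1}$, we obtain
$$|v_{t_\pm}(y)|\le Ch^{1-p}\sqrt{1+m\omega}\qquad\text{for all five labels }y.$$

Monotonicity in $t$ gives $g_{1/4}(0)\le|v_{t_-}(0)|$ and $g_{3/4}(1)\le|v_{t_+}(1)|$. At $t=1/4$, every other label forms a triple with 0. At $t=3/4$, every other label forms a triple with 1. The second bound in (5) thus gives
$$\gamma_{\rm out}\,g_t(y)\le C_1c_0\qquad\text{for both outer }t\text{ and all five labels }y.\tag{8}$$
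Here $C_1$ depends only on $p$, and not on $c_0$. We now fix $c_0=\min\{\eta/(2C_1),\eta^3\}$.

**Step 4: the outer tests force too much concentration.** Fix an outer triple. Let $Z_0=b_t+\sum_SV_t(S)$ for a Poisson process with intensity
$$\Lambda_0=m\lambda_t(y)Q_y+m\lambda_t(y')Q_{y'}\ge\tfrac m8(Q_y+Q_{y'}).$$
Adding an independent process with intensity $\gamma_{\rm out}m\lambda_t(y)Q_y$ produces the test $(1+\gamma_{\rm out},1)$. By (8), the truncated mean of the added sum is at most $\eta/2$. Apply (4) with $\sigma=\gamma_{\rm out}\le\eta^3$ and $z=\eta/2$. It shows that the added sum exceeds $\eta$ with probability at most $\eta$.

The total is positive unless the test fails, so $\Pr[Z_0\le-\eta]\le2\eta$. In the same way, the test $(1,1+\gamma_{\rm out})$ gives $\Pr[Z_0\ge\eta]\le2\eta$.

We finish with a characteristic-function argument in the manner of Esseen (1966). For $u\in[0,1]$,
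$$\exp\Big(-\int(1-\cos uV_t)\,\mathrm d\Lambda_0\Big)=|\mathbb Ee^{iuZ_0}|\ge\mathbb E\cos(uZ_0)\ge1-9\eta.$$
Hence the integral is at most $18\eta$. Averaging over $u\in[0,1]$ and using $1-\frac{\sin v}v\ge\frac17\min\{v^2,1\}$ gives
$$m(Q_y+Q_{y'})\min\{V_t^2,1\}\le8\cdot7\cdot18\,\eta=1008\,\eta.$$
The eight outer triples cover every label at both outer thresholds. Summing over them gives
$$\int\min\{M^2,1\}\,\mathrm d\Lambda\le8064\,\eta<\tfrac14,$$
which contradicts (3). ∎

### A.3. Proof of Theorem 4.1

Take $m=\eta\tau n/(6d)$ and $d'=\lfloor d/80\rfloor$. Assign each test to $d'$ coordinates, with at most one test per coordinate. If coordinate $j$ receives the measure $\mu_j$, set
$$P(x=e_j,\ y\in\cdot)=\frac{\eta\tau}{6d}\,\mu_j.$$
The total mass $\sigma$ assigned so far is at most $\eta\tau/2$. Put the rest on $(x,y)=(0,0)$. Then $R(f^\star)\le\tau$, and $P$ does not depend on the method.

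Examples with $x=0$ add a constant to (2). Both (2) and the risk separate over the coordinates. The number of examples with $x\ne0$ is $\mathrm{Bin}(n,\sigma)$. If this number were $\mathrm{Poi}(n\sigma)$, the coordinates would run their tests independently. We compare the two sampling models in two ways.

First, their total variation distance is at most $\sigma\le\eta/2$ (Barbour & Hall, 1984). Second, for $0\le l\le n$,
$$\frac{\Pr[\mathrm{Bin}(n,\sigma)=l]}{\Pr[\mathrm{Poi}(n\sigma)=l]}=\frac{\Pr[\mathrm{Poi}(n-n\sigma)=n-l]}{\Pr[\mathrm{Poi}(n)=n]}\le\sqrt{\frac\pi{4n}}\cdot e\sqrt n<3 .$$
Here we used $n!\le e\,n^{n+1/2}e^{-n}$. We also used Fourier inversion, which bounds every atom of $\mathrm{Poi}(\lambda)$ by $\frac1{2\pi}\int_{\mathbb R}e^{-2\lambda u^2/\pi^2}\mathrm du=\sqrt{\pi/(8\lambda)}$.

Now fix a convex method and the test supplied by Lemma A.2. Let $F$ be the fraction of its $d'$ coordinates on which it fails. The first comparison gives $\mathbb EF\ge\eta/2$, so $\Pr[F\ge\eta/4]\ge\eta/4$. The second comparison and Chernoff's bound give $\Pr[F<\eta/4]\le3e^{-\eta d'/8}$.

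When $F\ge\eta/4$, Lemma A.1 provides a minimizer of (2) with
$$\mathcal E(\widehat f)\ge\frac{\eta\tau}{6d}\cdot\frac{\eta d'}4\cdot\frac1{12}\min\big\{\gamma_{\rm in}^\kappa(\theta h)^p,\ \gamma_{\rm out}^\kappa8^{-p}\big\}.$$
Since $d'\ge d/160$ and $m\le\tau n/d$, the theorem follows. ∎

### A.4. Proof of Corollary 4.2

Put $N=\tau n/(q^2d)$ and $h=\frac18\min\{1,N^{-\alpha_p/p}\}$. Then $1+\tau n\,\omega(h)/d\le1+2Nh^2$. This is at most $3h^{-2}$ for $p=1$, and at most $3h^{p-2}$ for $p>1$. In both cases the minimum in Theorem 4.1 is at least $h^p/3$. ∎

## B. Proofs about the Weighted Middlemost Method

### B.1. Proof of Lemma 5.1

The variable $r$ has density $8r/(kq)^2$ on $[0,kq/2]\supseteq[0,1]$. Condition on $y$ and $r$, and choose $i$ uniformly from $\{1,\dots,k\}$. Then $y_{\rm mid}+(i-\frac{k+1}2)|S|$ is uniform on $[y-r,y+r]$. Hence $\ell_h$ equals $\frac{p(p-1)}2z^2$ plus an even convex function. For $0<z\le1$,
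$$\ell_h'(z)=p(p-1)z+p(2-p)\left[\int_0^h2h^{p-3}\min\{r,z\}\,\mathrm dr+(p-1)\int_h^1r^{p-3}\min\{r,z\}\,\mathrm dr\right].$$
For $z\ge h$, this equals
$$p(p-1)z+p(2-p)z^{p-1}+p(p-1)(z^{p-1}-z)=pz^{p-1}.$$
Choose the additive constant so that $\ell_h(z)=|z|^p$ for $h\le|z|\le1$. On $(0,h]$, both derivatives lie in $[0,ph^{p-1}]$. So the two functions differ by at most $2h^p$.

Since $|t-y_{\rm mid}|\le1+q/2$, we may take $L=W_h(r)+2+q$. Finally, $kq\le3\bar q$ gives
$$\mathbb EW_h(r)^2=\frac{p^2(2-p)^2k^2q^2}8\left[2h^{2p-4}+(p-1)^2\int_h^1r^{2p-5}\,\mathrm dr\right]\le C\bar q^2h^{2p-4}.\qquad∎$$

### B.2. Proof of Theorem 5.2

Let $R_h$ and $\widehat R_h$ be the expected and empirical mean of $\psi_h$. Let $f_h$ minimize $R_h$ over $\mathcal F$, and put $\mathcal E_h(f)=R_h(f)-R_h(f_h)$. Lemma 5.1 gives $\mathcal E\le\mathcal E_h+4h^p$. With $\|\cdot\|$ the $L^2(P)$ norm, define
$$\Gamma(s)=\sup_{f\in\mathcal F,\ \|f-f_h\|\le s}\big[(R_h-\widehat R_h)(f)-(R_h-\widehat R_h)(f_h)\big].$$

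We use the contraction inequality (Meir & Zhang, 2003). For $L_i$-Lipschitz functions $\varphi_i$, a set $T\subset\mathbb R^n$ and independent uniform signs $\epsilon_i$, it states that
$$\mathbb E\sup_{z\in T}\sum_i\epsilon_i\varphi_i(z_i)\le\mathbb E\sup_{z\in T}\sum_i\epsilon_iL_iz_i.$$
Together with symmetrization, it gives
$$\mathbb E\Gamma(s)\le\frac2n\,\mathbb E\sup_{\|f-f_h\|\le s}\sum_i\epsilon_iL_i\,(f-f_h)(x_i)\le s\zeta,\qquad\zeta=2\sqrt{\frac{d\,\mathbb EL^2}n}.$$
For the last inequality, expand $f-f_h$ in an orthonormal basis, apply Cauchy–Schwarz, and use the independence of $L_i$ and $x_i$.

If $p=1$, then $\zeta\le Ch$ and $\mathcal E_h(\widehat f)\le\Gamma(1)$. Markov's inequality proves the claim.

If $p>1$, then $\zeta^2\le Ch^p$. Lemma 5.1 and the convexity of $\mathcal F$ give $\mathcal E_h(f)\ge\frac{p(p-1)}2\|f-f_h\|^2$. Suppose that some empirical minimizer has $\mathcal E_h(\widehat f)>u$. The segment from $f_h$ to $\widehat f$ then contains an $f$ with $\mathcal E_h(f)=u$ and $\widehat R_h(f)\le\widehat R_h(f_h)$. Hence $\Gamma(s)\ge u$ for $s=\sqrt{2u/(p(p-1))}$. This event has probability at most $s\zeta/u$, which equals $\delta$ when $u=2\zeta^2/(p(p-1)\delta^2)$. ∎

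## C. Proofs about the Rounded Limiting Method

### C.1. Proof of Lemma 5.3

Condition on $y$ and $|S|=w$, and put $H(z)=pw\sum_{i\ge0}(z-iw)_+^{p-1}$. Then
$$\psi_{\rm RL}(t,S)=H(t-\overline y)+H(\underline y-t),$$
and at most one term is nonzero. Comparing the sum with an integral gives $H(z)\le pw+1$ for $z\le1$. Since $\overline y-y$ is uniform on $[0,w]$,
$$\mathbb EH(t-\overline y)=\int_0^\infty p(t-y-u)_+^{p-1}\,\mathrm du=(t-y)_+^p.$$
The other term is symmetric, which proves unbiasedness.

Now let $p>1$ and $t'=t+\Delta$. Define $\phi(u)=(u+\Delta)_+^{p-1}-u_+^{p-1}$ and $u_i=t-\overline y-iw\le1$. The increment of the first term is $pw\sum_i\phi(u_i)$.

The function $\phi$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. So the points $u_i\notin[-w,w)$ contribute at most $p\int_{-\infty}^1\phi\le2p\Delta$. At most two points remain, and $\sum_i\mathbb E\phi(u_i)^2\le w^{-1}\int_{-\infty}^1\phi^2$. The second moment of the increment is therefore at most $C\Delta^2+Cw\int_{-\infty}^1\phi^2$.

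We have $\phi=0$ below $-\Delta$, $\phi\le\Delta^{p-1}$ everywhere, and $\phi(u)\le\Delta u^{p-2}$ for $u>0$. Hence
$$\int_{-\infty}^1\phi^2\le2\Delta^{2p-1}+\Delta^2\int_\Delta^1u^{2p-4}\,\mathrm du\le3\Delta^{2b}\log(e/\Delta).$$
The second term is treated in the same way. ∎

### C.2. Proof of Theorem 5.4(a)

From here on, constants may depend on $q$. Take a $1/n$-net of $\mathcal F$ in the supremum norm, contained in $\mathcal F$ and of size at most $(3n)^d$. For $g$ in the net, let $g^\circ(x,y)$ be $g(x)$ moved toward $y$ by $\min\{1/n,|g(x)-y|\}$. Define
$$X_g=\psi_{\rm RL}(g^\circ(x,y),S)-\psi_{\rm RL}(f^\star(x),S).$$
If $\|\widehat f-g\|_\infty\le1/n$, then $g^\circ(x,y)$ lies between $y$ and $\widehat f(x)$. Since $y\in S$, its loss is at most that of $\widehat f(x)$. So the empirical mean of $X_g$ is nonpositive for such a $g$.

By Lemma 5.3, $|X_g|\le C$ and $\mathbb EX_g\ge\mathcal E(g)-2/n$. For $p>1$, strong convexity gives $\|g-f^\star\|^2\le C\mathcal E(g)$. We also have $\Delta^{2b}\log(e/\Delta)\le(\Delta^{2b}+1/n)\log(en)$ for $0<\Delta\le1$. Lemma 5.3 and Jensen's inequality then yield
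$$\mathbb EX_g^2\le C\big(\mathcal E(g)^b+1/n\big)\log n .$$
For $p=1$, this holds with $b=0$ by boundedness.

Put $\xi=d\log^2n/n$. The claim is trivial if $\xi>1$. Otherwise, apply Bernstein's inequality and a union bound over the net. With probability at least $1-1/n$, every $g$ for which $X_g$ has nonpositive empirical mean satisfies
$$\mathcal E(g)\le C\sqrt{\mathcal E(g)^b\,\xi}+C\xi .$$
Thus $\mathcal E(g)\le C\xi^{1/(2-b)}=C\xi^{\beta_p}$. Finally, $\mathcal E(\widehat f)\le\mathcal E(g)+2/n$. ∎

### C.3. Proof of Theorem 5.4(b)

We use Assouad's method (see Tsybakov, 2009). Let $x$ be uniform on $e_1,\dots,e_d$. At each coordinate, choose the label law uniformly from two laws $P_\pm$ that are mirror images about $1/2$.

Suppose that predicting $1/2$ has excess risk at least $\varepsilon$ under each law. By convexity and symmetry, the two excess risks of any prediction then sum to at least $2\varepsilon$. Suppose also that the two induced interval laws have squared Hellinger distance $\mathsf H^2\le d/(4n)$. Switching one coordinate then changes the law of the sample by at most $1/2$ in total variation. So every learner has average excess risk at least $\varepsilon/2$.

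For $p=1$ or $p\ge3/2$, let $P_\pm$ be the Bernoulli laws with means $\frac12\pm s$, where $s^2=d/(32n)$. Data processing gives $\mathsf H^2\le8s^2$. The calculation in Lemma A.1 gives $\varepsilon\ge cs^\kappa$, which suffices.

For $1<p<3/2$, let $s\le1/36$ and $u=3s^{2-p}\le1/2$. Let $P_\pm$ have an atom of mass $u$ at $\frac12\pm s$, with the remaining mass uniform on $[0,1]$. The risk of the uniform part has zero slope at $1/2$ and second derivative at most 4. Moving the prediction from $1/2$ to the atom therefore shows that we may take $\varepsilon=us^p-2s^2=s^2$.

The interval densities are $2P_\pm(S)/q^2$ on $\{|S|\le q\}$. They differ only when $S$ contains exactly one of the two atoms. Such an interval has one endpoint between the atoms and extends a distance $z\in[0,q]$ beyond the atom it contains. Hence
$$\mathsf H^2\le\frac{8s}{q^2}\int_0^q\frac{u^2\,\mathrm dz}{u+\min\{z,1/4\}}\le Cs^{5-2p}\log(1/s).$$
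Taking $s=c\,(d/(n\log n))^{1/(5-2p)}$ with a sufficiently small $c$ completes the proof. ∎
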